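# The Relaxed Interior Approach without Uniqueness: Convergence and Length of the Trajectory

Claude

*Autonomous unpublished manuscript*

**Summary.** Falk's convergence theorem for the relaxed interior method applies only to programs with a unique solution. We remove this restriction for convex programs with a compact feasible set and a strictly feasible point, using strictly concave penalty terms. Every convex body in $E^n$, $n\ge2$, is shown to carry one such term for which every nonconstant linear objective has a positive threshold and a convergent trajectory of length $O(\sqrt{n\log n})$ times the diameter. This is an existence theorem, and on the cube no strictly concave term does better than order $\sqrt n$. For general convex objectives we characterize the strictly concave terms whose trajectories always converge, and we give one explicitly.

## 1. Introduction

Interior penalty methods can be sorted by the behavior of the penalty at the boundary of the feasible set. A barrier becomes infinite there. A regularizing term, such as the entropy, stays finite and varies along the boundary. FALK [6] studied a third kind: a concave function $p$ which is positive inside and zero on the boundary. One minimizes $\Phi-rp$, where $\Phi$ is the objective.

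Falk's main result (Theorem 8 of [6], with Theorems 2 and 5) provides a threshold $r^*\ge0$ at which the minimum value, as a function of $r$, is largest. The minimizer $X(r)$ is interior for $r>r^*$ and tends to the solution as $r\downarrow r^*$. In contrast with barrier methods, the threshold can be positive. The proof assumes that $\Phi-rp$ never has two minimizers, which excludes every program with more than one solution.

Multiple solutions have since been studied mainly for the other two kinds of penalty. Barrier trajectories converge under strict complementarity (McLINDEN [11]), under forms of analyticity (MONTEIRO and ZHOU [12], McCORMICK and WITZGALL [10]), and under tubularity (CHAMPION [4]). Without such assumptions they can oscillate, as GILBERT, GONZAGA and KARAS [8] showed for infinitely differentiable data. BOLTE and PAUWELS [2] obtained a divergent path for a linear objective and a continuous Legendre function on a square. Regularizing terms which are strictly convex up to the boundary do give convergence [1, 9], but the path can have infinite length [2]. Even in linear programming, the logarithmic path can pass close to all $2^n$ vertices of a deformed cube [5].

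Here we ask what can be achieved by the choice of $p$ alone, on a compact feasible set with a strictly feasible point. The term must be strictly concave and must be fixed before the objective is known.

For nonconstant linear objectives on a convex body in $E^n$, $n\ge2$, one term gives a positive threshold, convergence, and length $O(\sqrt{n\log n})$ times the diameter (Theorem 2). No regularity of the body is required. We know of no earlier penalty or barrier whose trajectories have been shown to have finite length on every convex body. The bound is optimal to within a factor of order $\sqrt{\log n}$ (Theorem 3). The proofs reduce the question, in both directions, to the nested case of the chasing problem of FRIEDMAN and LINIAL [7]. The numerical upper bound then comes from BUBECK, KLARTAG, LEE, LI and SELLKE [3].

For arbitrary convex objectives we determine which limit points can occur (Theorem 4) and give an explicit term whose trajectory always converges (Theorem 5). If the boundary contains a segment, such a term must have threshold zero whenever the midpoint of that segment is a solution (Theorem 6). Thus Theorem 2 cannot be extended to all convex objectives.

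Sections 2 and 3 set up the method. Section 4 treats linear objectives and Section 5 convex ones. An example is worked out in Section 7.

## 2. Definitions and Assumptions

We consider the problem

$$\text{minimize }\Phi(x)\quad\text{subject to } g(x)\ge0,\ x\in C,\tag{2.1}$$

where $g=(g_1,\dots,g_m)$. Put $G=\{x:g(x)\ge0\}$ and $S=G\cap C$. We assume throughout that

- a) $\Phi$ is convex and each $g_i$ is concave, all being finite on $E^n$,
- b) $C$ is closed and convex,
- c) $g(x)>0$ for some $x\in C$,
- d) $S$ is bounded.

If the solution set is nonempty and bounded, as it is in [6], then d) can be arranged by intersecting $C$ with a large ball. Our notation is as follows.

| Symbol | Meaning |
|---|---|
| $S^0$ | $\operatorname{int}G\cap C$ |
| $\Phi^*$ | optimal value of (2.1) |
| $B$, $\Sigma$ | closed Euclidean unit ball, unit sphere |
| convex body | compact convex set with interior points |

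A *penalty term* is a continuous concave function $p$ on $S$ which is positive on $S^0$ and zero on $S\setminus S^0$. It is *strict* if it is strictly concave on $S^0$. Falk writes $p=\pi(g)$. This is no restriction, since $g$ becomes one-to-one when redundant bounds on the coordinates are adjoined to it.

We write $\partial p(x)$ for the set of $v$ such that $p(z)\le p(x)+\langle v,z-x\rangle$ for all $z\in S$.

## 3. The General Approach

Following [6], define for $r\ge0$

$$\theta(x,r)=\Phi(x)-rp(x),\qquad \varrho(r)=\min_{x\in S}\theta(x,r),\qquad r^*=\inf_{x\in S^0}\frac{\Phi(x)-\Phi^*}{p(x)}.$$

We first record how far Falk's arguments go without his uniqueness assumption.

**Theorem 1.** *Let $p$ be a strict penalty term and $F$ the solution set of (2.1).*

- a) *$\varrho(r)=\Phi^*$ for $0\le r\le r^*$, and $\varrho(r)<\Phi^*$ for $r>r^*$.*
- b) *For $r>r^*$ there is a unique minimizer $X(r)$ of $\theta(\cdot,r)$. It lies in $S^0$ and is continuous in $r$, and $\varrho'(r)=-p(X(r))$.*
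- c) *Every limit point of $X(r)$ as $r\downarrow r^*$ lies in $F$, and $rp(X(r))\to0$.*
- d) *If $F$ meets $S^0$, then $X(r)$ converges to the maximizer of $p$ over $F$.*

*Proof.* If $r\le r^*$, then $\theta(\cdot,r)\ge\Phi^*$ on $S$, while $\theta(\cdot,r)\le\Phi^*$ on $F$. If $r>r^*$, then $\theta(\cdot,r)<\Phi^*$ somewhere. This proves a).

For $r>r^*$ the minimizers therefore lie in $S^0$, where $\theta(\cdot,r)$ is strictly convex. So the minimizer is unique, and it is continuous in $r$ because $S$ is compact. The derivative is obtained from

$$-p(X(r'))\le\frac{\varrho(r')-\varrho(r)}{r'-r}\le-p(X(r))\qquad(r'>r>r^*).\tag{3.1}$$

A limit point $y$ minimizes $\theta(\cdot,r^*)$, so $\Phi(y)-r^*p(y)=\Phi^*$. If $r^*p(y)>0$, then $y\in S^0\setminus F$, and $\theta(\cdot,r^*)$ is constant on the segment from $y$ to a solution. This contradicts strict concavity, and c) follows.

Finally, for $z\in F$ the inequality $\theta(X(r),r)\le\theta(z,r)$ gives $p(X(r))\ge p(z)$. Hence every limit point maximizes $p$ over $F$. When $F$ meets $S^0$ there is only one such point. ∎

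We call $X(r)$, $r>r^*$, the *trajectory*. By concavity of the logarithm, $X(r)$ also minimizes $\Phi-\mu\log p$ for $\mu=rp(X(r))$. By c) and (3.1), $\mu$ increases continuously from $0$ to $\infty$. The trajectory is thus the central path of the barrier $-\log p$, and our results on convergence and length apply to that path too.

Theorem 1 does not decide convergence when $F$ lies on the boundary and has more than one point.

## 4. The Structure of the Trajectory for Linear Objectives

In this section $C=E^n$, $n\ge2$, and $S$ is any convex body. Its support function is $h(c)=\max_{x\in S}\langle c,x\rangle$.

A *chasing rule* assigns to each finite sequence $B\supset P_1\supset\dots\supset P_k$ of convex bodies a point $z_k=z(P_1,\dots,P_k)\in P_k$. Its *cost* is the supremum of $\sum_{i=1}^k\|z_i-z_{i-1}\|$ over all such sequences, where $z_0=0$. Let $\ell_n$ be the infimum of the costs of chasing rules in dimension $n$.

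It is proved in [3] that there is a rule whose total movement is at most $A\sqrt{n\log n}$ times the least movement possible with advance knowledge of the sequence. Here $A$ is an absolute constant. The least movement is at most 1, so

$$\ell_n\le A\sqrt{n\log n}\qquad(n\ge2).\tag{4.1}$$

A chasing rule may be discontinuous and may use the whole past. A trajectory, on the other hand, is determined by the level sets of one fixed function. We pass from the first to the second in two stages. The first stage uses the familiar fact that averaging a randomized rule does not increase its movement.

**Lemma 1.** *Let $0\in S\subset B$ and $\ell>\ell_n$. For positive numbers $\gamma_1,\gamma_2,\dots$ there are $C^\infty$ maps $\xi_j:\Sigma\to S$, with $\xi_0=0$, such that for all $c\in\Sigma$*

$$\langle c,\xi_j(c)\rangle\ge h(c)-\gamma_j\quad(j\ge1),\qquad\sum_{j\ge0}\|\xi_{j+1}(c)-\xi_j(c)\|\le\ell.$$

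*The map $\xi_j$ depends only on $\gamma_1,\dots,\gamma_j$.*

*Proof.* Fix a rule of cost at most $\ell$. For $x\in S$, the gap $\Gamma(c,x)=h(c)-\langle c,x\rangle$ is 2-Lipschitz in $c$.

For each $j\geq1$ take finitely many points $c^j_\alpha\in\Sigma$ and a smooth partition of unity $(\chi^j_\alpha)$ on $\Sigma$, such that $\chi^j_\alpha(c)>0$ implies $\|c-c^j_\alpha\|<\gamma_j/4$. Put

$$Q^j_\alpha=\{x\in S:\Gamma(c^j_\alpha,x)\le\gamma_j/2\}.$$

Suppose $\chi^j_\alpha(c)>0$. Then $\Gamma(c,\cdot)\le\gamma_j$ on $Q^j_\alpha$. Also, $Q^j_\alpha$ contains a neighborhood in $S$ of every maximizer of $\langle c,\cdot\rangle$. Consequently, if the product $\chi^1_{\alpha_1}\cdots\chi^j_{\alpha_j}$ is not identically zero, the sets

$$P_i=Q^1_{\alpha_1}\cap\dots\cap Q^i_{\alpha_i}\qquad(i\le j)$$

are nested convex bodies. Summing over these tuples of indices, define

$$\xi_j(c)=\sum\chi^1_{\alpha_1}(c)\cdots\chi^j_{\alpha_j}(c)\,z(P_1,\dots,P_j).$$

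This map is smooth. Its value is a convex combination of points of $S$ at which $\Gamma(c,\cdot)\le\gamma_j$, which gives the first inequality.

For the second, fix $c$ and draw the $\alpha_i$ independently with probabilities $\chi^i_\alpha(c)$. Then $\xi_j(c)=\mathbb E z_j$, and so

$$\sum_j\|\xi_{j+1}(c)-\xi_j(c)\|\le\mathbb E\sum_j\|z_{j+1}-z_j\|\le\ell.\qquad∎$$

The maps $\xi_j$ need not be gradients of support functions. The second stage corrects this by a proximal step whose center depends on $c$.

**Lemma 2.** *Let $\xi:\Sigma\to E^n$ be $C^\infty$ and $\varepsilon>0$. There are $\delta>0$ and a convex, positively homogeneous function $f$ on $E^n$ with the following properties. The function $f$ is $C^\infty$ off the origin, and for $c\in\Sigma$ its Hessian is positive definite on $c^\perp$. Moreover*

$$|f(c)-h(c)|\le\varepsilon,\qquad\|\nabla f(c)-y(c)\|\le\varepsilon\qquad(c\in\Sigma),$$

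*where $y(c)$ maximizes $\langle c,x\rangle-\delta\|x-\xi(c)\|^2$ over $x\in S$.*

*Proof.* Put $q(c,x)=\|c\|\,\|x-\xi(c/\|c\|)\|^2$ and $q(0,x)=0$. This function is positively homogeneous in $c$, so its Hessian in $c$ annihilates $c$. Let $M$ bound the norm of that Hessian on $\Sigma\times S$.

At $c\in\Sigma$ the Hessian of $\|c\|$ is the projection onto $c^\perp$. Hence $M\|c\|-q(c,x)$ is convex in $c$ on each segment that avoids the origin. Since $n\ge2$, it is convex everywhere by continuity. Therefore

$$f_0(c)=\max_{x\in S}\{\langle c,x\rangle+\delta(M\|c\|-q(c,x))\}$$

is convex and positively homogeneous.

For $c\ne0$ the maximizer is unique and equals $y(c/\|c\|)$. By Danskin's theorem $f_0$ is $C^1$ off the origin, and uniformly on $\Sigma$ we have $f_0=h+O(\delta)$ and $\nabla f_0=y+O(\delta)$. Choose $\delta\le\varepsilon/3$ so that both errors are at most $\varepsilon/3$. Now set

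$$f(c)=\int f_0(Tc)\,\varphi(T)\,dT+\delta\|c\|,$$

where $\varphi$ is a smooth probability density on the $n\times n$ matrices, supported near the identity.

The integral is convex and positively homogeneous. It is smooth near any $c_0\ne0$: write $c=N(c)c_0$ with $N(c)$ smooth and invertible, and take $TN(c)$ as the variable of integration. If the support of $\varphi$ is small enough, the integral and its gradient are within $\varepsilon/3$ of $f_0$ and $\nabla f_0$ on $\Sigma$. The term $\delta\|c\|$ supplies the definiteness. ∎

We can now prove the principal result.

**Theorem 2.** *Let $S\subset E^n$, $n\ge2$, be a convex body of diameter $D$, and let $x^0$ be an interior point. There is a strict penalty term $p$, of class $C^1$ on $S^0$ and $C^\infty$ on $S^0\setminus\{x^0\}$, such that for every nonconstant linear $\Phi$:*

- a) *$r^*=\frac12(\Phi(x^0)-\Phi^*)>0$;*
- b) *the trajectory has length at most $(3\ell_n+2)D$, which is $O(\sqrt{n\log n})\,D$;*
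- c) *$X(r)$ converges to a solution as $r\downarrow r^*$.*

*Proof.* Translate and scale so that $x^0=0$ and $D=1$. Then $S\subset B$ and $b=\min_\Sigma h>0$. Put $\ell=\ell_n+\frac16$ and $\varepsilon_j=\kappa8^{-j}$. The number $\kappa\in(0,\frac1{12}]$ depends only on $b$ and is specified in Step 2.

*Step 1: approximate support functions.* Start from $\xi_0=0$. Given $\xi_j$, apply Lemma 2 with $\varepsilon_j$, and call the resulting objects $\delta_j$, $h_j$, $y_j$. Then obtain $\xi_{j+1}$ from Lemma 1 with $\gamma_{j+1}=\delta_j\varepsilon_j^2$.

Fix $c\in\Sigma$. Comparing $y_j$ with $\xi_{j+1}$ in the problem which defines $y_j$, we find

$$h(c)-\delta_j\|y_j-\xi_j\|^2\ge h(c)-\delta_j\varepsilon_j^2-\delta_j\|\xi_{j+1}-\xi_j\|^2.$$

Thus $\|\nabla h_j-\xi_j\|\le\|\xi_{j+1}-\xi_j\|+2\varepsilon_j$. The triangle inequality and Lemma 1 now give

$$\sum_{j\ge0}\|\nabla h_{j+1}(c)-\nabla h_j(c)\|\le3\ell+5\kappa.\tag{4.2}$$

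Also $\|\nabla h_j(c)\|\le1+\kappa$, since $y_j\in B$.

*Step 2: the level sets.* We build $p$ from the support functions of its level sets, a device of de Finetti and Fenchel (see [2]). Fix a smooth nondecreasing function $\omega$ which is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $W(0,c)=h(c)$, let $W(s,c)=h_0(c)$ for $\frac12\le s\le1$, and for $j\ge0$ let

$$W(s,c)=h_{j+1}(c)+\omega(2^{j+2}s)\,(h_j(c)-h_{j+1}(c))\qquad(2^{-j-2}\le s\le2^{-j-1}).$$

Then $W$ is continuous, is smooth for $s>0$ and $c\ne0$, and is convex and positively homogeneous in $c$. On $\Sigma$ we have $|h_j-h_{j+1}|\le2\kappa8^{-j}$. Hence, with a constant $M'$ depending only on $\omega$,

$$W\ge b-\kappa,\qquad|W_s|+|W_{ss}|\le M'\kappa s.$$

Put $H(s,c)=\sqrt{1-s}\;W(s,c)$. The derivatives $W_s$ and $W_{ss}$ vanish for $s\ge\frac12$. So on $(0,1)\times\Sigma$ both $H_s$ and $H_{ss}$ are at most $-\frac14(b-\kappa)+M'\kappa$, provided $\kappa<b$. Choose $\kappa$ so that this number is negative. Then $H$ is strictly decreasing and strictly concave in $s$, and

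$$H_s(0+,c)=-h(c)/2,\qquad H_s(1-,c)=-\infty.\tag{4.3}$$

Let $K_s$ be the compact convex set with support function $H(s,\cdot)$. We have $K_0=S$, $K_1=\{0\}$, and $K_t\subset\operatorname{int}K_s$ for $t>s$. Define

$$p(x)=\max\{s:x\in K_s\}.$$

*Step 3: properties of $p$.* The set $\{(x,s):x\in K_s\}$ is compact and convex, so $p$ is concave and upper semicontinuous. By uniform continuity of $H$, an interior point of $K_s$ belongs to some $K_t$ with $t>s$. Therefore $p(x)=s$ exactly when $x\in\partial K_s$. In particular $p$ is zero on $\partial S$ and positive inside. It is continuous inside by concavity, and at the boundary by upper semicontinuity and nonnegativity.

Suppose that $p$ is affine on a nondegenerate segment in $S^0$. Take $x\ne0$ in the relative interior of the segment, and let $c$ be an outer unit normal to $K_{p(x)}$ at $x$. On the segment, the function $z\mapsto H(p(z),c)-\langle c,z\rangle$ is concave, nonnegative, and zero at $x$. It therefore vanishes identically. Since $H$ is strictly concave in $s$, $p$ is constant on the segment. The segment then lies in the face of $K_{p(x)}$ with normal $c$. But this face is the single point $\nabla_cH(p(x),c)$. So $p$ is strict.

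The map $(s,c)\mapsto\nabla_cH(s,c)$ takes $(0,1)\times\Sigma$ onto $S^0\setminus\{0\}$. Its derivative in $c$ maps $c^\perp$ bijectively onto itself. Its derivative in $s$ has the component $H_s\ne0$ along $c$. By the inverse function theorem, $p$ is $C^\infty$ on $S^0\setminus\{0\}$. For $s\ge\frac12$ the set $K_s$ is $\sqrt{1-s}$ times a fixed body with $0$ in its interior, so $1-p(x)=O(\|x\|^2)$ near $0$. Thus $p$ is differentiable on all of $S^0$, and being concave it is $C^1$ there.

*Step 4: the trajectory.* We may take $\Phi(x)=-\langle c,x\rangle$ with $c\in\Sigma$. Then

$$-\varrho(r)=\max_{0\le s\le1}\{H(s,c)+rs\}.$$

By (4.3), the maximum is at $s=0$ exactly when $r\le h(c)/2$. This proves a). For larger $r$ it is at the solution $s$ of $-H_s(s,c)=r$, which increases with $r$, and

$$X(r)=\sqrt{1-s}\;\nabla_cW(s,c).$$

As $s$ decreases, $\nabla_cW(s,c)$ runs once along the polygon with vertices $\nabla h_0(c),\nabla h_1(c),\dots$. The factor $\sqrt{1-s}$ lies in $[0,1]$ and has total variation 1. By (4.2), the length is at most

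$$(1+\kappa)+(3\ell+5\kappa)\le3\ell_n+2.$$

This proves b). A curve of finite length has a limit, and Theorem 1 shows that this limit is a solution. ∎

We turn to lower bounds. Let $L(S)$ be the infimum, over strict penalty terms, of the supremum of the lengths of the trajectories of nonconstant linear objectives. Theorem 2 shows that $L(S)\le(3\ell_n+2)D$. Part a) of the next theorem adapts the cube argument of [7]. Part b) shows that the remaining gap in the bound is the same as the gap in the chasing problem.

**Theorem 3.**

- a) *The cube $[-1,1]^n$, whose diameter is $2\sqrt n$, has $L\ge n-1$.*
- b) *For $n\ge3$ there is a convex body $S\subset E^n$ of diameter less than 3 with $L(S)\ge\ell_{n-2}-1$.*

*Proof.* Let $p$ be a strict penalty term on a convex body, $c\ne0$, and $0<s<\max p$. By strict concavity, $\langle c,\cdot\rangle$ has a unique maximizer $x(s,c)$ over $\{p\ge s\}$. This point is continuous in $c$, and it approaches the optimal face as $s\downarrow0$.

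For $\Phi=-\langle c,\cdot\rangle$ we have $X(r)=x(p(X(r)),c)$. Here $p(X(r))$ is continuous and nondecreasing, with limits $0$ and $\max p$. So for $s_1>\dots>s_k$ the length of the trajectory is at least

$$\sum_{i=2}^k\|x(s_i,c)-x(s_{i-1},c)\|.\tag{4.4}$$

a) Fix $\eta\in(0,1)$. Start with $c=e_1$ and any level $s_1$. Suppose that $k<n$, that $c$ is supported on the first $k$ coordinates, and that every term of (4.4) exceeds $1-\eta$.

Choose $\sigma=\pm1$ with $\sigma x_{k+1}(s_k,c)\le0$. Add to $c$ so small a positive multiple of $\sigma e_{k+1}$ that the terms of (4.4) still exceed $1-\eta$, and $\sigma x_{k+1}(s_k,c)<\eta/2$. On the new optimal face $x_{k+1}=\sigma$. Hence $\sigma x_{k+1}(s_{k+1},c)>1-\eta/2$ for some $s_{k+1}<s_k$, and we have gained one more such term. At $k=n$ the length exceeds $(n-1)(1-\eta)$.

b) Let $B$ now be the unit ball of $E^{n-2}$. Let $\mathcal P$ be the countable family of convex bodies cut out of $B$ by finitely many rational linear inequalities.

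We construct a tree. Each node $\sigma$ has a label $P_\sigma\in\mathcal P$ and an open arc $I_\sigma$ of the unit circle, with midpoint $u_\sigma$. The root has label $B$. The children of $\sigma$ receive a sequence of pairwise disjoint arcs in $I_\sigma\setminus\{u_\sigma\}$ which converges to $u_\sigma$. Their labels are the members of $\mathcal P$ contained in $P_\sigma$, each used infinitely often.

Let $S$ be the convex hull of the closure of $\bigcup_\sigma P_\sigma\times\{u_\sigma\}$. It is a convex body of diameter at most $2\sqrt2$. The only midpoints in $I_\sigma$ belong to $\sigma$ and its descendants, whose labels lie in $P_\sigma$. The optimal face for $c_\sigma=(0,u_\sigma)$ is therefore $P_\sigma\times\{u_\sigma\}$.

Suppose that, for some strict term on $S$, all these trajectories have length at most $\Lambda$. Fix $\eta>0$ and let $\Pi$ be the projection onto $E^{n-2}$. We define a chasing rule, starting at the root. After the requests $P_1,\dots,P_k$ it has a node $\sigma$ with $P_\sigma\supset P_k$, levels $s_1>\dots>s_k$, and points $z_i\in P_i$, such that

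$$\|\Pi x(s_i,c_\sigma)-z_i\|<2^{1-i}\eta\qquad(i\le k).\tag{4.5}$$

Given $P_{k+1}$, choose $P\in\mathcal P$ with

$$P_{k+1}\subset P\subset P_\sigma\cap(P_{k+1}+2^{-k-1}\eta B).$$

Replace $\sigma$ by a child with label $P$ whose midpoint is so close that (4.5) persists. Choose a smaller level $s_{k+1}$ at which $x(s_{k+1},c_\sigma)$ has distance less than $2^{-k-1}\eta$ from the new optimal face. Then some $z_{k+1}\in P_{k+1}$ satisfies (4.5) for $i=k+1$.

By (4.4), (4.5) and $\|z_1\|\le1$, this rule has cost at most $1+\Lambda+4\eta$. Hence $\ell_{n-2}\le1+\Lambda$. ∎

## 5. The Structure of the Trajectory for Convex Objectives

We return to the general setting of Section 2. Call a strict penalty term *universal* if its trajectory converges for every convex $\Phi$. By Theorem 1, only solution sets in $S\setminus S^0$ need attention. For a nonempty compact convex set $F\subset S\setminus S^0$, define

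$$V(F)=\{x\in S^0:\text{ some } v\in\partial p(x)\text{ has }\langle v,z-x\rangle<0\text{ for all }z\in F\},$$

$$U(F)=F\cap\overline{V(F)}.$$

These sets do not involve an objective.

**Theorem 4.** *Let $p$ be strict and let $F$ be as above.*

- a) *For every convex $\Phi$ with solution set $F$, all limit points of $X(r)$ as $r\downarrow r^*$ lie in $U(F)$.*
- b) *For some convex $\Phi$ of class $C^\infty$ with solution set $F$, the set of limit points is exactly $U(F)$.*

*Proof.* a) Let $x=X(r)$. The sum rule for subgradients gives $v\in\partial p(x)$ such that $rv$ is a subgradient of $\Phi$ at $x$. Since $x\notin F$, we have $r\langle v,z-x\rangle\le\Phi^*-\Phi(x)<0$ for $z\in F$. Thus $X(r)\in V(F)$, and Theorem 1 c) applies. Taking for $\Phi$ the distance to $F$ shows also that $U(F)$ is nonempty.

b) Choose a sequence $y_k\in U(F)$ which has every point of $U(F)$ as a limit point. Choose affine functions $b_1,b_2,\dots$, negative on $F$, such that at each point outside $F$ one of them is positive.

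We select points $x_k$ and affine functions $a_k$, negative on $F$, by induction. Take $x_k\in V(F)$ within $1/k$ of $y_k$, and so close to $y_k$ that $a_j(x_k)<0$ for $j<k$ and $b_j(x_k)<0$ for $j\le k$. With $v_k$ from the definition of $V(F)$, put

$$a_k(z)=1+t_k\langle v_k,z-x_k\rangle,$$

where $t_k>0$ is so large that $a_k<0$ on $F$.

Let $\chi$ be a smooth convex function which vanishes on $(-\infty,0]$ and increases strictly on $[0,\infty)$. For weights $\alpha_j>0$, set

$$\phi_k=\chi(a_k)+\chi(b_k),\qquad\Phi_k=\sum_{j\le k}\alpha_j\phi_j,\qquad r_k=\alpha_k\chi'(1)t_k.$$

Then $\nabla\Phi_k(x_k)=r_kv_k$, so $x_k$ minimizes $\Phi_k-r_kp$ over $S$. It is the only minimizer, by strict concavity. The minimum is negative, since the function is zero on $F$. By compactness there is $\eta_k>0$ with the following property: after adding any continuous function with values in $[0,\eta_k]$ on $S$, the minimum is still negative and all minimizers are within $1/k$ of $x_k$.

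Choose the $\alpha_k$ successively, so small that

- $r_k\le1/k$,
- $\alpha_k\phi_k\le2^{-k}\eta_j$ on $S$ for all $j<k$,
- the $C^k$ norm of $\alpha_k\phi_k$ on $kB$ is at most $2^{-k}$.

Then $\Phi=\sum_k\alpha_k\phi_k$ is smooth, convex and nonnegative, and its zero set is $F$. Since $\varrho(r_k)<0=\Phi^*$, we have $r_k>r^*$ for all $k$, whence $r^*=0$. Finally $\|X(r_k)-y_k\|\le2/k$, so every point of $U(F)$ is a limit point. ∎

**Corollary.** *A strict penalty term is universal if and only if $U(F)$ is a single point for every segment $F\subset S\setminus S^0$. In that case the limit depends on $\Phi$ only through its solution set.*

*Proof.* Necessity follows from Theorem 4 b). Conversely, if some $U(F)$ contains distinct points $y$ and $y'$, then so does $U([y,y'])$, because $V(F)\subset V([y,y'])$. The condition on segments thus makes every $U(F)$ a single point. Now apply Theorem 4 a) and Theorem 1 d). ∎

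The condition can be met on every feasible set of Section 2. We combine Tikhonov's least-norm selection (see [1]) with a factor that vanishes very slowly at the boundary.

**Theorem 5.** *Let $d$ be any penalty term with $d\le1$, for instance a small multiple of $\min_ig_i$, and let $R>\max_S\|x\|$. Put $p=0$ on $S\setminus S^0$ and*

$$p(x)=\left(\frac{R^2-\|x\|^2}{2-\log d(x)}\right)^{1/2}\qquad(x\in S^0).\tag{5.1}$$

*Then $p$ is a universal strict penalty term. If no solution lies in $S^0$, the trajectory converges to the solution of least norm.*

*Proof.* The function $\psi(t)=1/(2-\log t)$, with $\psi(0)=0$, is continuous and increasing on $[0,1]$. It is concave there, because $\psi''(t)=t^{-2}(2-\log t)^{-3}\log t$. So $p$ is the geometric mean of the concave function $\psi(d)$ and the positive, strictly concave function $R^2-\|x\|^2$. It is therefore a strict penalty term.

Let $y\in U(F)$ and $z\in F$, and take $x_k\in V(F)$ with $x_k\to y$. The midpoint $w_k=(x_k+z)/2$ satisfies $p(w_k)\le p(x_k)$ and $d(w_k)\ge d(x_k)/2$. Hence

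$$(R^2-\|w_k\|^2)\,\frac{\psi(d(x_k)/2)}{\psi(d(x_k))}\le R^2-\|x_k\|^2.$$

The quotient tends to 1, since $d(x_k)\to0$. In the limit $\|y+z\|\ge2\|y\|$, which gives $\|z\|\ge\|y\|$. Thus $U(F)$ consists of the point of least norm in $F$. ∎

The slow decay in (5.1) cannot be avoided.

**Theorem 6.** *Let $p$ be universal, let $y$ be the midpoint of a nondegenerate segment in $S\setminus S^0$, and let $x^0$ be in the relative interior of $S$. Put $\phi(t)=p(y+t(x^0-y))$. Then $\phi(t)/t^\alpha\to\infty$ as $t\downarrow0$, for every $\alpha>0$. Consequently $r^*=0$ for every convex objective which has $y$ as a solution.*

*Proof.* We claim that $\liminf_{t\downarrow0}\phi(t/2)/\phi(t)\ge1$. Otherwise $\phi(t_k/2)\le(1-\beta)\phi(t_k)$ for some $\beta\in(0,1)$ and some $t_k\downarrow0$.

Write the segment as $[y-w,y+w]$, and put $x(\tau,t)=(1-t)(y+\tau w)+tx^0$. As a function of $\tau\in[-1,1]$, $p(x(\tau,t))$ is concave and nonnegative. It therefore lies between $(1-|\tau|)\phi(t)$ and $(1+|\tau|)\phi(t)$.

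Let $F=\{y+\tau w:0\le\tau\le\beta/8\}$ and fix $y'=y+\tau w\in F$. Put $x=x(\tau,t_k/2)$, so that $x(\tau,t_k)=2x-y'$. The preceding bounds give $p(x)\le(1-\beta/2)\,p(2x-y')$. Since $x$ is in the relative interior of $S$, there is $v\in\partial p(x)$, and

$$\langle v,x-y'\rangle\ge p(2x-y')-p(x)\ge\tfrac\beta2\,p(x).$$

Also $0\le p(y'\pm w/2)\le p(x)\pm\frac12\langle v,w\rangle$, so $|\langle v,w\rangle|\le2p(x)$. For $z\in F$ it follows that

$$\langle v,z-x\rangle\le-\tfrac\beta2\,p(x)+\tfrac\beta4\,p(x)<0.$$

Thus $x\in V(F)$, and letting $k\to\infty$ gives $y'\in U(F)$. Hence $U(F)=F$, contrary to the Corollary. This proves the claim.

For small $t$ we now have $\phi(t/2)\ge2^{-\alpha/2}\phi(t)$. Iterating shows that $\phi(t)$ is at least a positive multiple of $t^{\alpha/2}$, which proves the first assertion. If $y$ is a solution, convexity gives $r^*\le t(\Phi(x^0)-\Phi^*)/\phi(t)$, and the right side tends to $0$. ∎

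## 6. Some Computational Considerations

The term (5.1) is about as cheap to evaluate as those in [6]. If the $g_i$ are smooth and $d$ is a multiple of $1/\sum_i(1/g_i)$, it is smooth on $S^0$. We have proved no rate of convergence for it.

Theorem 2 is an existence theorem. Its construction uses the support function of $S$, and hence the optimal values of the problems to be solved. We do not claim that the resulting term can be evaluated efficiently, or that $-\log p$ is self-concordant. Together with Theorem 3 it locates the best worst-case ratio of length to diameter between the orders $\sqrt n$ and $\sqrt{n\log n}$. We have not closed this gap.

## 7. Example

Let $S=[-1,1]^2$, and take the geometric mean of the four slacks,

$$p(x)=\big((1-x_1^2)(1-x_2^2)\big)^{1/4}.$$

This is one of Falk's terms, and its trajectory is the usual logarithmic central path. Let $F$ be the edge $x_2=1$. Differentiation gives

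$$\max_{z\in F}\langle\nabla\log p(x),z-x\rangle=\frac12\left(\frac{|x_1|}{1-|x_1|}-\frac{x_2}{1+x_2}\right).$$

The set $V(F)$ is where this expression is negative. Letting $x_2\to1$, we obtain

$$U(F)=[-\tfrac13,\tfrac13]\times\{1\}.$$

By Theorem 4, some infinitely differentiable convex objective with solution set $F$ has a trajectory which oscillates over the whole middle third of the edge. No convex objective with this solution set produces a limit point outside that third. With the term (5.1), the trajectory of every such objective converges to $(0,1)$.
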